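# On the Number of Householder Matrices in Secant Equations with Assigned Spectral Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $s,y,w\in\mathbb R^n$, with $s^Ty>0$ and $w$ nonconstant. Di Fiore, Fanelli and Zellini solved the secant equation $As=y$ by a positive definite matrix whose eigenvalues are an affine image of $w$ and which is diagonalized by two Householder matrices. We prove that one Householder matrix is enough.

More generally, $m<n$ secant equations $AS=Y$, with $S^TY$ symmetric positive definite, can be solved with $m$ Householder matrices and an orthogonal factor of order $m$, leaving at most $m-1$ eigenvalues outside the affine law. The number $m-1$ cannot be lowered in general, and neither can the number $m$ when $n>m^2-m+2$.

For $m=1$ we determine the price of saving a reflection. With an increasing affine law, the best attainable condition number is $\exp(\Theta(\tan\theta))$ in the worst case, as the angle $\theta$ between $s$ and $y$ tends to $\pi/2$. If one eigenvalue is left free, explicit formulas give $O(1/\cos^2\theta)$. These formulas yield a secant algorithm of cost $O(n)$ per step, which converges linearly on strongly convex functions with Lipschitz gradient.

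## 1 Introduction

A quasi-Newton method becomes inexpensive when its Hessian approximation is kept in an algebra $sd\,U=\{Ud(z)U^T:z\in\mathbb R^n\}$, where $d(z)=\mathrm{diag}(z_1,\dots,z_n)$ and $U$ is an orthogonal matrix of low complexity. In the $\mathcal LQN$ methods [5] the algebra is fixed, and each BFGS update is replaced by its best least squares fit in $sd\,U$. The fit retains spectral information but loses the secant equation. In [6] that equation is restored by choosing $U$, at each step, as a product of two Householder matrices
$$H(u)=I-2uu^T/\|u\|^2,\qquad H(0)=I.$$
The eigenvalues, however, are then unrelated to those of the fit.

The two requirements are brought together in [7]. Let $w$ be the vector of the eigenvalues of the fit and let $e=[1\ \cdots\ 1]^T$. Problem 4.1 of [7] asks for $U$ and a positive vector $z$ such that
$$Ud(z)U^Ts=y,\qquad z=\varepsilon w+\rho e. \tag{1.1}$$
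Theorem 4.4 of [7], on which the new algorithm of that paper rests, solves (1.1) for nonconstant $w$ with $U=H(u)H(p)$.

Adaptive algebras were developed further in [2], [3], [4]. In particular, the construction of [3] reproduces the action of a symmetric matrix on $m$ vectors with $2m$ Householder matrices. Its eigenvalues are an output and cannot be assigned. At the other extreme, a symmetric rank $m$ correction of a scalar matrix needs only $m$ Householder matrices, but $n-m$ of its eigenvalues coincide (see [1] for methods using matrices of this form). To our knowledge, (1.1) has neither been solved with fewer than two Householder matrices nor been extended to several equations.

Our starting point is a simple observation. If $B$ is the symmetric rank one update of a diagonal matrix $D$, then $H(q)DH(q)s=y$ holds exactly when $q$ is an eigenvector of $B$ satisfying one scalar condition. The parameter $\varepsilon$ in (1.1) can be spent on that condition, and the second reflection becomes unnecessary.

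The paper is organized as follows.

In Section 2 we state the main result, Theorem 2.3, which solves the analogue of (1.1) for $m$ equations with $m$ Householder matrices and a factor of order $m$. We also prove that its two counts are optimal, in the sense of Proposition 2.4.

In Section 3 we treat one equation. We solve (1.1) with $U=H(u)$ and bound the condition number independently of $n$ and $w$. The bound is exponential in $\tan\theta$, whereas the solution of [7] has condition number at most $4/\cos^2\theta$. This loss is unavoidable, but it is reduced to a constant factor when one eigenvalue is left free.

In Section 4 we treat several equations by a degree argument. We first show that $n-m$ eigenvalues can be assigned arbitrarily outside any inclusion interval, a notion recalled in Section 2.

In Section 5 the explicit formulas of Section 3 are applied to unconstrained minimization. The lower bound on the condition number is proved in the Appendix.

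## 2 Secant Matrices with Assigned Spectral Data

All matrices are real, norms are Euclidean, and *pd* means symmetric positive definite. Let $1\le m<n$ and let $S,Y$ be $n\times m$ matrices such that $S^TY$ is pd. For $S$ of full rank, this is necessary for $AS=Y$ to have a pd solution. Set
$$\lambda=\min_{x\ne0}\frac{x^TS^TYx}{\|Sx\|^2},\qquad \Lambda=\max_{x\ne0}\frac{\|Yx\|^2}{x^TS^TYx},\qquad \kappa=\frac\Lambda\lambda\ge1 .$$
For $m=1$ we have $\kappa=1/\cos^2\theta$, where $\theta$ is the angle between $s$ and $y$.

For a positive vector $z$ write $\mathrm{cond}(z)=z_{\max}/z_{\min}$. For a nonconstant $w$ let $w_{\rm next}$ be its smallest entry larger than $w_{\min}$, and set
$$g(w)=\frac{w_{\max}-w_{\min}}{w_{\rm next}-w_{\min}} .$$

**Problem 2.1** *Given $S,Y$ and $w\in\mathbb R^n$, find an orthogonal $U$, a positive vector $z$ and scalars $\varepsilon>0$, $\rho$ such that*
$$Ud(z)U^TS=Y, \tag{2.1}$$
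*where $U$ has few Householder factors and $z$ has few exceptional entries, i.e. entries $z_i\ne\varepsilon w_i+\rho$.*

The equations (2.1) restrict the spectrum. Call $(a,b)$ an *inclusion interval* if the symmetric matrix $(Y-aS)^T(Y-bS)$ is negative definite. Item (i) below is a case of Lehmann's classical enclosure [10], [12].

**Lemma 2.2** *Let $A$ be symmetric and $AS=Y$.*

*(i) Every inclusion interval contains at least $m$ eigenvalues of $A$.*

*(ii) $(\lambda/2,2\Lambda)$ is an inclusion interval.*

*(iii) If $A$ is pd, its smallest eigenvalue is at most $\lambda$ and its largest is at least $\Lambda$. Thus its condition number is at least $\kappa$.*

*Proof.* The matrix $(A-aI)(A-bI)$ is negative definite on the range of $S$, which gives (i). For $a=\lambda/2$, $b=2\Lambda$,
$$x^T(Y-aS)^T(Y-bS)x\le\Big(\Lambda-a-b+\frac{ab}\lambda\Big)x^TS^TYx=-\frac\lambda2\,x^TS^TYx ,$$
which gives (ii). Finally, $\lambda$ is a Rayleigh quotient of $A$ and $1/\Lambda$ is one of $A^{-1}$. $\square$

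We say that an orthogonal matrix $G$ *acts on $m$ coordinates* if it agrees with $I$ outside an $m\times m$ principal submatrix. Such a factor adds only $O(m^2)$ to the storage and to the cost of a matrix-vector product.

**Theorem 2.3** *Let $S^TY$ be pd and let $w$ be nonconstant.*

*(i) Problem 2.1 has a solution with*
$$U=H(u_1)\cdots H(u_m)\,G, \tag{2.2}$$
*where $G$ acts on $m$ coordinates, with at most $m-1$ exceptional entries, and with $\mathrm{cond}(z)\le4\kappa\,g(w)$. For $m=1$ one has $G=I$ and $z=\varepsilon w+\rho e$.*

*(ii) Assume also that $(S^TS)^{-1}S^TY$ has distinct eigenvalues and that $w_{\min}$ occurs at most $m$ times in $w$. Then there is a solution (2.2) with $G=I$ and at most $m-1$ exceptional entries.*

The assumptions of (ii) hold for almost all data; no bound on $\mathrm{cond}(z)$ is claimed there. The theorem is proved in Sections 3 and 4. We first show that neither count can be improved.

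**Proposition 2.4** *(i) Fix $w$, a matrix $S$ of rank $m$, and an integer $l$ with $0\le l<n-(m-1)^2-2$. For almost every $Y$ such that $S^TY$ is pd, Problem 2.1 has no solution with $m-1$ Householder matrices, a factor $G$ acting on $m$ coordinates, and at most $l$ exceptional entries. This applies to $l=m-1$ when $n>m^2-m+2$.*

*(ii) Let $m\ge2$ and $n\ge2m$, and let $w$ have distinct entries. There exist $S,Y$ with $S^TY$ pd for which every solution, whatever $U$ is, has at least $m-1$ exceptional entries.*

*Proof.* (i) The admissible $Y$ form an open subset of a linear space of dimension $mn-m(m-1)/2$. Those attained in the stated way lie in finitely many smooth images of manifolds of dimension at most
$$(m-1)(n-1)+m(m-1)/2+l+2 .$$
By the assumption on $l$ this dimension is smaller, so they form a null set.

(ii) Let $[S\ \ N]$ have $2m$ orthonormal columns and set $Y=S+\sigma N$. A pd solution $A$ satisfies $S^TAS=I$ and $Y^TA^{-1}Y=I$, while $Y^TY=(1+\sigma^2)I$. Hence $A$ has $m$ eigenvalues in $(0,1]$ and $m$ in $[1+\sigma^2,\infty)$.

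If at most $m-2$ entries are exceptional, each group contains two nonexceptional ones. Then
$$|\varepsilon|\min_{i\ne j}|w_i-w_j|<1,\qquad |\varepsilon|(w_{\max}-w_{\min})\ge\sigma^2,$$
which is impossible for large $\sigma$. $\square$

## 3 One Secant Equation

In this section $m=1$. After rescaling $s$, $y$ and $z$ we may assume
$$\|s\|=1,\quad s^Ty=1,\quad\text{so that}\quad \lambda=1,\quad \sigma:=\|y-s\|=\tan\theta,\quad \Lambda=\kappa=\|y\|^2=1+\sigma^2. \tag{3.1}$$

**Theorem 3.1** *Let $s^Ty>0$ and let $w$ be nonconstant. There exist $u$, $\varepsilon>0$ and $\rho$ such that $z=\varepsilon w+\rho e$ is positive,*
$$H(u)\,d(z)\,H(u)\,s=y,$$
*and*
$$\mathrm{cond}(z)\le\frac{\min\{4g(w),\ 65\exp(4\pi\tan\theta)\}}{\cos^2\theta}.$$

Given a diagonal matrix $D$, set $h=y-Ds$ and $\eta=h^Ts$. When $\eta\ne0$, define
$$B=D+\frac{hh^T}\eta,\qquad \psi(q)=\frac{(h^Tq)(s^Tq)}\eta .$$
The matrix $B$ is the usual symmetric rank one update of $D$ [11], and $Bs=y$.

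**Lemma 3.2** *Let $\eta\ne0$ and $\|q\|=1$. Then $H(q)DH(q)s=y$ if and only if $q$ is an eigenvector of $B$ and $\psi(q)=1/2$.*

*Proof.* Write $H=H(q)$ and note that $h^THs=\eta(1-2\psi(q))$.

If $\psi(q)=1/2$, then $DHs=BHs$. If $q$ is also an eigenvector, then $H$ commutes with $B$, so $DHs=HBs=Hy$.

Conversely, $DHs=Hy$ gives $h^THs=s^THy-s^TDHs=0$. Thus $\psi(q)=1/2$, $s^Tq\ne0$ and $BHs=Hy$. The last equality reads $(s^Tq)Bq=(y^Tq)q$. $\square$

We now move $D$ along a line. Put
$$W=\frac{d(w)-w_{\min}I}{w_{\max}-w_{\min}},\qquad D=\tfrac12I+\varepsilon W,\qquad \omega=s^TWs .$$
Call $\varepsilon>0$ *solving* if $H(u)DH(u)s=y$ for some $u$. The condition number of $D$ is $1+2\varepsilon$. The number $\eta=\frac12-\varepsilon\omega$ vanishes only at $\varepsilon_0=1/(2\omega)$, where $\varepsilon_0=\infty$ if $\omega=0$.

Let $t=t(\varepsilon)$ be the largest eigenvalue of $B$ if $\eta>0$, and the smallest if $\eta<0$. By the sign of $B-D$,
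$$t\ge\tfrac12+\varepsilon\quad(\varepsilon<\varepsilon_0),\qquad t\le\tfrac12\quad(\varepsilon>\varepsilon_0). \tag{3.2}$$
Every eigenvector $q$ for $t$ satisfies
$$y^Tq=s^TBq=t\,s^Tq. \tag{3.3}$$

**Lemma 3.3** *Assume that $(0,\bar\varepsilon]$ contains no solving value. Let $\varepsilon\in(0,\bar\varepsilon]$, $\varepsilon\ne\varepsilon_0$, and let $q$ be a unit eigenvector of $B$ for $t$. Then $\psi(q)>1/2$. Moreover, the vector $r=s-\eta q/(h^Tq)$ satisfies $\|r\|<1$, $\|r-s\|<2|s^Tq|$ and*
$$s^T\phi(B)s=r^T\phi(D)r+(1-\|r\|^2)\,\phi(t) \tag{3.4}$$
*for every polynomial $\phi$ of degree at most two.*

*Proof.* At $\varepsilon=0$ we have $q=\pm h/\|h\|$ and $\psi(q)=1$. For the other values of $\varepsilon$, Lemma 3.2 gives $\psi(q)\ne1/2$.

The function $\psi$ is even, and the unit sphere of an eigenspace is connected up to sign. So the sign of $\psi(q)-1/2$ depends only on $\varepsilon$. It is locally constant for $\varepsilon\ne\varepsilon_0$, because limits of unit eigenvectors for $t$ are again such eigenvectors.

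It remains to cross $\varepsilon_0$ when $\varepsilon_0<\bar\varepsilon$. There $h\ne0$, since otherwise $u=0$ would be a solution. As $\varepsilon\to\varepsilon_0$, the matrix $\eta B$ tends to $hh^T$, and $\eta t$ is its largest eigenvalue. Hence $\eta t\to\|h\|^2$ and $q\to\pm h/\|h\|$. By (3.3), from both sides,
$$\psi(q)=\frac{(h^Tq)(y^Tq)}{\eta t}\ \longrightarrow\ \frac{h^Ty}{\|h\|^2}.$$
If this limit were $1/2$, then at $\varepsilon_0$ we would have $H(h)s=s$ and $H(h)y=y-h=Ds$, so $\varepsilon_0$ would be solving. Thus the sign does not change, and $\psi(q)>1/2$ throughout.

The two inequalities now follow from
$$\|r-s\|=\frac{|s^Tq|}{\psi(q)},\qquad 1-\|r\|^2=(2\psi(q)-1)\|r-s\|^2 .$$
Since $r$ and $s$ differ only along the eigenvector $q$, (3.4) holds with $\phi(B)$ in place of $\phi(D)$. Finally $h^Tr=0$, so $Br=Dr$, and $r^T\phi(B)r=r^T\phi(D)r$ when $\deg\phi\le2$. $\square$

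*Proof of Theorem 3.1.* For each of two values of $\bar\varepsilon$ we assume that $(0,\bar\varepsilon]$ contains no solving value and derive a contradiction.

*First bound.* Let $g=g(w)$ and $\bar\varepsilon=(2\kappa-\frac12)g$. By Lemma 2.2(ii), for some $\varepsilon\le\bar\varepsilon$ close to $\bar\varepsilon$ and different from $\varepsilon_0$, the interval $(a,b)=(\frac12,\frac12+\varepsilon/g)$ is an inclusion interval. It contains no eigenvalue of $D$, and by (3.2) it does not contain $t$.

For $\phi(x)=(x-a)(x-b)$, the right hand side of (3.4) is therefore nonnegative. The left hand side is $(y-as)^T(y-bs)<0$. Hence there is a solving value with $1+2\varepsilon\le4\kappa g$.

*Second bound.* Let $\bar\varepsilon=32\kappa\exp(4\pi\sigma)$. If $\eta>0$, then $t=q^TBq\ge(h^Tq)^2/\eta$, and so
$$\frac14<\psi(q)^2=\frac{(h^Tq)^2(y^Tq)^2}{(\eta t)^2}\le\frac\kappa{\eta t}.$$
By (3.2) this forces $\eta<1/4$ at $\varepsilon=16\kappa$. Therefore
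$$\varepsilon_0<32\kappa. \tag{3.5}$$

On $(\varepsilon_0,\bar\varepsilon]$ the smallest eigenvalue $t$ is locally Lipschitz, and $t'=q^TB'q$ wherever it is differentiable. From $h'=-Ws$ and $\eta'=-\omega$ we obtain
$$t'=\Big(q-\frac{h^Tq}\eta s\Big)^TW\Big(q-\frac{h^Tq}\eta s\Big)=\frac{r^TWr}{\|r-s\|^2}.$$
Identity (3.4) with $\phi(x)=x-\frac12$, together with $t\le\frac12$, gives $\varepsilon\,r^TWr\ge\frac12$.

Next, (3.3) can be written as $(1-t)s^Tq=-(y-s)^Tq$. Since $y-s$ is orthogonal to $s$,
$$(1-t)^2(s^Tq)^2\le\sigma^2\big(1-(s^Tq)^2\big).$$
As $s^Tq\ne0$, this implies $\sigma>0$. Using $\|r-s\|<2|s^Tq|$, we get almost everywhere
$$\varepsilon t'\ge\frac1{8(s^Tq)^2}\ge\frac{\sigma^2+(1-t)^2}{8\sigma^2}.$$
So the function $8\sigma\arctan((t-1)/\sigma)$ has derivative at least $1/\varepsilon$, while its values lie in $(-4\pi\sigma,0)$. Integration gives $\log(\bar\varepsilon/\varepsilon_0)\le4\pi\sigma$, against (3.5). Hence there is a solving value with $1+2\varepsilon\le65\kappa\exp(4\pi\sigma)$. $\square$

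This proves Theorem 2.3(i) for $m=1$. The exponential cannot be removed, even if the eigenvalues may be reordered.

**Theorem 3.4** *Let $k\ge1$ be an integer and $\tan\theta\ge20000k$. There exist $s,y\in\mathbb R^{8k}$ forming the angle $\theta$, and a positive nonconstant $w$, with the following property. If $H(u)d(z)H(u)s=y$, where $z$ is positive and is a rearrangement of $\varepsilon w+\rho e$ with $\varepsilon>0$, then $\mathrm{cond}(z)\ge2^k$.*

The proof is in the Appendix.

### Explicit formulas with one free eigenvalue

One exceptional entry removes both the exponential and the search for $\varepsilon$. In the next statement, $v$ is meant to be an increasing affine image of $w$.

**Theorem 3.5** *Let $s^Ty>0$, $v\in[1,\gamma]^n$, and let $j$ be any index. With $O(n)$ arithmetic operations and a bounded number of square roots, one can compute $u$, $t$, $\xi>0$ and a positive $z$ such that*
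$$H(u)d(z)H(u)s=y,\qquad z_i=t+v_i/\xi\ \ (i\ne j),\qquad \mathrm{cond}(z)\le\frac{74\gamma^2}{\cos^2\theta}.$$

*Proof.* Assume (3.1), and change the signs of $s$ and $y$ so that $s_j\le0$. If $\sigma=0$, take $u=s-e_j$, where $e_j$ is the $j$th coordinate vector, together with $z_j=1$, $t=0$, $\xi=1$. Otherwise set
$$\delta=\frac{\sigma^2}{16\gamma\kappa},\qquad t=\frac{1-y_j-\delta}{1-s_j},\qquad p=y-ts,\qquad \nu_l=\sum_{i\ne j}\frac{p_i^2}{v_i^l}\quad(l=0,1,2).$$
Then $\delta\le\min\{\sigma/32,1/16\}$, $p^Ts=1-t=p_j+\delta$ and $|1-t|\le\sigma+\delta$. In particular $|p_j|\le\kappa$ and $|t|\le2\kappa$. From $\|p\|^2=\sigma^2+(1-t)^2$ we obtain $\nu_0=\sigma^2+2(1-t)\delta-\delta^2$. Hence
$$0.93\,\sigma^2\le\nu_0\le1.07\,\sigma^2,\qquad \nu_0/\gamma\le\nu_1\le\nu_0,\qquad \nu_2\le\nu_1 .$$

For $0<\xi\le2\delta/\nu_1$ these bounds give $\xi\le1/(7\kappa)$ and $\xi^2\nu_2\le2\delta\xi<1$. On this range the left hand side of
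$$\xi\nu_1-p_j\Big(1-\sqrt{1-\xi^2\nu_2}\Big)=\delta \tag{3.6}$$
differs from $\xi\nu_1$ by at most $\kappa\xi^2\nu_1\le\xi\nu_1/7$. So (3.6) has a root $\xi\in[\delta/(2\nu_1),2\delta/\nu_1]$. It is one of the roots of the quadratic equation $(p_j+\delta-\xi\nu_1)^2=p_j^2(1-\xi^2\nu_2)$.

Now define
$$r_i=\frac{\xi p_i}{v_i}\ \ (i\ne j),\qquad r_j=\sqrt{1-\xi^2\nu_2},\qquad z_j=t+\frac{p_j}{r_j},\qquad u=s-r .$$
Since $\|r\|=1$, we have $H(u)s=r$. Equation (3.6) says that $p^Tr=p^Ts$, so $H(u)p=p$. Therefore $H(u)y=p+tr=d(z)r$, which is the secant equation.

Finally $7\kappa\le1/\xi\le35\gamma\kappa$, so $5\kappa\le z_i\le37\gamma^2\kappa$ for $i\ne j$. By Lemma 2.2, the remaining eigenvalue $z_j$ lies in $(\frac12,2\kappa)$. $\square$

**Remark 1.** Besides (1.1), a variant is considered in [7] where two entries of $w$ are changed and the others are not even rescaled. That variant does require two Householder matrices in general.

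Under (3.1), let $s,y$ vanish at the two indices, and let all the other $w_i$ equal $c\in(1,\kappa)$. Suppose that $H(u)d(z)H(u)s=y$ and set $r=H(u)s$. Then $r\ne s$, since $y\ne cs$, and so $(d(z)-tI)r=y-ts$ for some $t$. Hence $r$ involves only the eigenvalues $c$ and $t$, and both occur because $y$ is not parallel to $s$. Thus $(y-cs)^T(y-ts)=0$, which gives the negative eigenvalue $t=(\kappa-c)/(1-c)$. $\square$

## 4 Several Secant Equations

By Lemma 2.2, an inclusion interval must contain $m$ eigenvalues. The following converse says that the others can be placed at will outside it, at the cost of $m$ Householder matrices.

**Theorem 4.1** *Let $(a,b)$ be an inclusion interval and let $J$ be a set of $m$ indices. Assign real numbers $z_i\notin(a,b)$ for $i\notin J$. Then there exist $z_j\in(a,b)$, $j\in J$, and a matrix $U$ of the form (2.2), with $G$ acting on $J$, such that $Ud(z)U^TS=Y$.*

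Taking $(a,b)=(\lambda/2,2\Lambda)$ and $z_i=2\Lambda w_i/w_{\min}$, we obtain the following.

**Corollary 4.2** *For every positive $w$, Problem 2.1 has a solution (2.2) with $\rho=0$, at most $m$ exceptional entries, and $\mathrm{cond}(z)\le4\kappa\,\mathrm{cond}(w)$.*

Let $E$ and $F$ consist of the columns of $I$ with indices in $J$ and outside $J$, respectively, and let $D=\mathrm{diag}(z_i,\ i\notin J)$. It is enough to find an orthogonal $\hat U$ and a symmetric $m\times m$ matrix $Z$ such that
$$\mathrm{rank}(\hat U-I)\le m,\qquad \hat U\,(EZE^T+FDF^T)\,\hat U^TS=Y. \tag{4.1}$$
Indeed, $\hat U$ fixes a subspace of codimension $m$, so it is a product of at most $m$ Householder matrices. Diagonalizing $Z$ then supplies $G$ and the $z_j$, $j\in J$, in any order we wish.

For an $n\times m$ matrix $Q$ with orthonormal columns, such that $K=I+Q^TE$ and $Q^TS$ are invertible, set
$$\hat U=I-(E+Q)K^{-1}(E+Q)^T,\qquad V=\hat UF,\qquad Z=Q^TY(Q^TS)^{-1}. \tag{4.2}$$
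The first formula is a basis-kernel representation in the sense of [14].

**Lemma 4.3** *The matrix $\hat U$ is orthogonal and $\hat UE=-Q$. If $V^TY=DV^TS$, then $Z$ is symmetric and (4.1) holds.*

*Proof.* The first two claims follow from $(E+Q)^T(E+Q)=K+K^T$ and $(E+Q)^TE=K$. They imply $QQ^T+VV^T=I$, whence $Y=QZQ^TS+VDV^TS$. This is the equality in (4.1). Multiplying it by $S^T$ shows that $(Q^TS)^TZ(Q^TS)$ is symmetric, and so is $Z$. $\square$

Replacing $(S,Y)$ by $(SC,YC)$, with $C$ invertible, changes neither the problem nor $\lambda,\Lambda$. By the polar decomposition we may thus assume that $S^TS=I$ and that $S^TE$ is symmetric positive semidefinite. Let
$$\mathcal P=\{P\in\mathbb R^{n\times m}:S^TP=0\},\qquad Q=(S+P)(I+P^TP)^{-1/2}.$$
Then $Q^TS=(I+P^TP)^{-1/2}$ is pd. The matrix $K$ is invertible as well. In fact, $Kx=0$ implies $Qx=-Ex$, hence $x^TS^TQx=-x^TS^TEx\le0$, and so $x=0$. We obtain a smooth map between spaces of equal dimension,
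$$\Phi_D:\mathcal P\to\mathbb R^{(n-m)\times m},\qquad \Phi_D(P)=V^TY-DV^TS .$$

We use the following standard facts on the Brouwer degree at $0$ [8].

1. The degree is defined for a continuous map from an open subset of $\mathbb R^N$ to $\mathbb R^N$ with compact zero set, and depends only on the map near its zeros.
2. It is $0$ if there are no zeros. It is $\pm1$ for a smooth map with a single zero at which the Jacobian is nonsingular.
3. If a continuous map from a relatively open set $\Omega\subset[b_0,b_1]\times\mathbb R^N$ to $\mathbb R^N$ has compact zero set, its degree is the same on all the slices of $\Omega$.

**Lemma 4.4** *Assume that $D$ has no eigenvalue in the inclusion interval $(a,b)$. Then $\Phi_D$ has a compact zero set and degree $\pm1$. At each zero, all the eigenvalues of $Z$ lie in $(a,b)$.*

*Proof.* Set $c=(a+b)/2$ and $\ell=(b-a)/2$. Since
$$(Y-aS)^T(Y-bS)=(Y-cS)^T(Y-cS)-\ell^2I,$$
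the number $\beta=\|Y-cS\|/\ell$ is less than $1$. Consider
$$\Psi_\tau(P)=V^TS-\tau(D-cI)^{-1}V^T(Y-cS),\qquad 0\le\tau\le1,$$
and note that $\Psi_1=-(D-cI)^{-1}\Phi_D$.

At a zero of $\Psi_\tau$ we have $\|V^TS\|\le\beta$. As $S^TVV^TS=I-(I+P^TP)^{-1}$, this gives $\|P\|^2\le\beta^2/(1-\beta^2)$. So $\Psi_0$ and $\Psi_1$ have the same degree.

The same identity shows that $P=0$ is the only zero of $\Psi_0$. Since $V^T(S+P)=0$, the derivative there is $P\mapsto-V(0)^TP$, which is invertible on $\mathcal P$. Hence the degree is $\pm1$.

The last claim follows by applying Lemma 2.2(i) to the matrix in (4.1), whose eigenvalues are those of $Z$ and $D$. $\square$

Lemmas 4.3 and 4.4 prove Theorem 4.1. To gain one more nonexceptional entry, we shrink the interval until an eigenvalue of $Z$ reaches one of its ends.

*Proof of Theorem 2.3(i) for $m\ge2$.* Choose $J$ so that it contains an index where $w$ equals $w_{\min}$ and one where $w$ equals $w_{\rm next}$. Fix $a=\lambda/2$. For $b\in[a,2\Lambda]$ set
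$$z_i(b)=a+(b-a)\frac{w_i-w_{\min}}{w_{\rm next}-w_{\min}},\qquad D_b=\mathrm{diag}(z_i(b),\ i\notin J).$$
Call a solution of (4.1) with $D=D_b$ *terminal* if the spectrum of $Z$ lies in $[a,b]$ and contains $a$ or $b$.

A terminal solution proves the theorem. It has $b>a$, because $Y\ne aS$. The eigenvalue $a$ or $b$ of $Z$ can be placed at an index $j\in J$ where it equals $z_j(b)$, so at most $m-1$ entries are exceptional. All the entries lie in $[a,\,a+(2\Lambda-a)g(w)]$, so $\mathrm{cond}(z)\le4\kappa g(w)$.

Assume that no terminal solution exists. Consider the relatively open set
$$\Omega=\{(b,P)\in[a,2\Lambda]\times\mathcal P:\ \text{the spectrum of }(Z+Z^T)/2\text{ lies in }(a,b)\}.$$
We claim that the zeros of $\Phi_{D_b}(P)$ in $\Omega$ form a compact set.

From any sequence of them, extract a subsequence along which $b$, $\hat U$ and $Z$ converge. The limit solves (4.1), and the spectrum of the limit $Z$ lies in $[a,b]$. Since the limit is not terminal, this spectrum lies in $(a,b)$.

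Let $Q=-\hat UE$ be the limit frame, and suppose that $x^TQ^TS=0$ for some $x\ne0$. Then (4.1) also holds with $Z-\tau xx^T$ in place of $Z$. Increasing $\tau$ from $0$ until the smallest eigenvalue reaches $a$ would produce a terminal solution. Hence $Q^TS=\lim(I+P^TP)^{-1/2}$ is invertible. The matrices $P$ are therefore bounded, and a further subsequence converges to a zero in $\Omega$. This proves the claim.

It follows that the degree is the same on all the slices of $\Omega$. It is $\pm1$ for $b=2\Lambda$, by Lemmas 2.2(ii) and 4.4. It is $0$ for $b=a$, where the slice is empty. This is a contradiction. $\square$

*Proof of Theorem 2.3(ii).* Let $J$ contain all the indices where $w=w_{\min}$, and let the first column of $E$ correspond to one of them. Then $W'=\mathrm{diag}(w_i-w_{\min},\ i\notin J)$ is pd.

This time normalize so that $S^TS=I$ and $M=S^TY$ is diagonal, with distinct diagonal entries. The average of $\det(I+\Sigma S^TE)$ over all diagonal sign matrices $\Sigma$ is $1$. So, after changing the signs of some columns of $S$ and $Y$, the matrix $I+S^TE$ is invertible. The formulas (4.2) are then defined for all orthonormal frames $Q$ near $S$.

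Consider the equations
$$V^TS=\delta\,(W'+\delta Z_{11}I)^{-1}V^TY,\qquad Z_{il}=0\quad(i<l). \tag{4.3}$$
Their number, $m(n-m)+m(m-1)/2$, is the dimension of the manifold of frames. They hold for $\delta=0$, $Q=S$.

A tangent vector at $S$ has the form $P+SX$, with $P\in\mathcal P$ and $X^T=-X$. For $\delta=0$ the derivative of the first equation is $-V^TP$, which vanishes only if $P=0$. For $P=0$ the derivative of $Z_{il}$ is $(M_{ii}-M_{ll})X_{il}$. Thus the Jacobian is nonsingular, and by the implicit function theorem (4.3) has a solution near $S$ for small $\delta>0$.

Apply Lemma 4.3 with $D=Z_{11}I+W'/\delta$. The matrix $Z$ is symmetric, hence diagonal, and it is pd because it is close to $M$. So $G=I$. The entries of $D$, together with $Z_{11}$, obey the affine law with $\varepsilon=1/\delta$. $\square$

**Remark 2.** For $m\ge2$ these are existence proofs. However, (4.1) can be solved by a simple iteration when $z_i\ge C\Lambda$ for all $i\notin J$, with $C$ a large absolute constant. In the normalization used for Lemma 4.4, iterate
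$$P\ \mapsto\ PS^T\Xi-(I-SS^T)\Xi,\qquad \Xi=VD^{-1}V^TY .$$
On the ball $\|P\|\le1/4$ of $\mathcal P$ we have $\|Q-S\|\le1/2$ and $\|K^{-1}\|\le2$, so $V$ is Lipschitz in $P$ with an absolute constant. Also $\|D^{-1}\|\|Y\|\le1/C$, since $\|Y\|\le\Lambda$. For large $C$ the map is thus a contraction of the ball, with factor at most $1/2$.

Its fixed point satisfies $P+\Xi=(S+P)S^T\Xi$, and multiplication by $V^T$ gives $\Phi_D(P)=0$. Each iteration costs $O(m^2n)$ arithmetic operations. $\square$

**Problem 1:** For $m\ge2$, can one take $G=I$ in Theorem 2.3(i) for all data?

**Problem 2:** For $m\ge2$, can $\mathrm{cond}(z)$ in Theorem 2.3(i) be bounded in terms of $\kappa$ and $m$ alone?

## 5 An $\mathcal L^kQN$ Algorithm with One Householder Matrix

Let $f:\mathbb R^n\to\mathbb R$, and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steps are required to satisfy the Wolfe conditions
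$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k,\qquad 0<c_1<c_2<1, \tag{5.1}$$
which imply $s_k^Ty_k>0$ along a descent direction.

The following scheme is version (III)′ of the algorithm in [7], with Theorem 3.5 in place of the two-reflection step. Fix $\gamma>1$, and let $|x|^2$ denote the vector with entries $x_i^2$.

Start from $x_0$, $u_0=0$, $z_0=e$. For $k=0,1,\dots$, while $g_k\ne0$:

1. With $H_k=H(u_k)$, take a step satisfying (5.1) along $-H_kd(z_k)^{-1}H_kg_k$.
2. Compute the eigenvalues of the best least squares fit in $sd\,H_k$ to the BFGS update of $H_kd(z_k)H_k$ (see [5], [7]):
$$w=z_k+\frac{|H_ky_k|^2}{s_k^Ty_k}-\frac{d(z_k)^2|H_ks_k|^2}{z_k^T|H_ks_k|^2}.$$
3. Let $v\in[1,\gamma]^n$ be an increasing affine image of $w$, and let $j$ be an index with $w_j=w_{\min}$.
4. Obtain $u_{k+1}$ and $z_{k+1}$ by applying Theorem 3.5 to $s_k,y_k,v,j$.

Apart from the line search, a step costs $O(n)$ operations. The Hessian approximation is stored in two vectors, instead of the three used in [7], and it solves the secant equation exactly.

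Let $\kappa_k=1/\cos^2\theta_k$, where $\theta_k$ is the angle between $s_k$ and $y_k$. The next result applies to the above scheme with $\Gamma=74\gamma^2$. Its proof multiplies the estimates of the single steps, as is done for BFGS in [13], [9].

**Theorem 5.1** *Let $f$ be convex, with $L$-Lipschitz gradient and infimum $f_*>-\infty$. Let $s_k$ be a positive multiple of $-A_k^{-1}g_k$ satisfying (5.1), where $A_0=I$ and $A_{k+1}$ is pd with condition number at most $\Gamma\kappa_k$, $\Gamma\ge1$. Set $c=c_1(1-c_2)$. If $g_0,\dots,g_{N-1}$ are nonzero, then*
$$\min_{k<N}\|g_k\|^2\le\frac{\Gamma L(f_0-f_*)}{cN}.$$
*If $f$ is also $\mu$-strongly convex, then*
$$f_N-f_*\le\Big(1-\frac{2c\mu}{\Gamma L}\Big)^N(f_0-f_*).$$

*Proof.* Set $\kappa_{-1}=1$. By (5.1), $f_k-f_{k+1}\ge c\,(g_k^Ts_k)^2/s_k^Ty_k$. Since $g_k$ is parallel to $A_ks_k$,
$$(g_k^Ts_k)^2\ge\frac{\|g_k\|^2\|s_k\|^2}{\Gamma\kappa_{k-1}}.$$
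The assumptions on $f$ give $\|y_k\|^2\le Ls_k^Ty_k$, that is, $\|s_k\|^2/s_k^Ty_k\ge\kappa_k/L$. Therefore
$$\frac{f_k-f_{k+1}}{\|g_k\|^2}\ge\frac c{\Gamma L}\,\frac{\kappa_k}{\kappa_{k-1}}.$$
The last factors telescope to $\kappa_{N-1}\ge1$. So the geometric mean of the left hand sides, over $k<N$, is at least $c/(\Gamma L)$. The first claim follows from the arithmetic-geometric mean inequality.

In the strongly convex case $\|g_k\|^2\ge2\mu(f_k-f_*)$. The numbers $\delta_k=(f_k-f_{k+1})/(f_k-f_*)\in(0,1]$ then have geometric mean, hence arithmetic mean $\bar\delta$, at least $2c\mu/(\Gamma L)$. Finally $\prod_{k<N}(1-\delta_k)\le(1-\bar\delta)^N$. $\square$

Up to the factor $\Gamma$, this is the linear rate proved in [9, Corollary 4.2] for the full BFGS method started from $LI$. The constants have not been optimized, and no claim is made here on numerical performance.

## 6 Appendix

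*Proof of Theorem 3.4.* Set $n=8k$ and $\sigma=\tan\theta\ge2500n$. Choose
$$s_i=\frac1{\sqrt n},\qquad y_i=\frac{1+(-1)^i\sigma}{\sqrt n},\qquad w_i=2^i,\qquad i=1,\dots,n .$$
Then (3.1) holds. Suppose that a solution with $\mathrm{cond}(z)<2^k$ exists, and let $\zeta_l=\varepsilon2^l+\rho$ be the entries of $z$ in increasing order. By Lemma 2.2(iii), $\zeta_1\le1$ and $\zeta_n>\sigma$.

From $\varepsilon2^{n-1}\le\zeta_n-\zeta_1<2^k\zeta_1$ we get
$$\zeta_l<3\zeta_1\le3\qquad(l\le7k). \tag{6.1}$$
Moreover $\zeta_{l+1}\le3\zeta_l$ for all $l$. For $l=1$ this follows from (6.1), and for $l\ge2$ from $2^{l+1}-2\le3(2^l-2)$. So some entry $z_i$ lies in $[\sigma,3\sigma]$.

Set $r=H(u)s$, so that $\|r\|=1$ and $H(u)y=d(z)r$. Since $r^Td(z)r=s^Ty=1$,
$$\sqrt n\,|r_i|\le\sqrt{n/\sigma}\le1/50 .$$
In particular $r\ne s$. Both $s-r$ and $y-d(z)r$ are multiples of $u$, so $y-d(z)r=t(s-r)$ for some $t$. In coordinates,
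$$(z_l-t)\sqrt n\,r_l=1-t+(-1)^l\sigma,\qquad l=1,\dots,n. \tag{6.2}$$

Put $\Delta=|t-(-1)^i\sigma|$. Equation (6.2) with $l=i$ gives $\Delta\le1+(4\sigma+\Delta)/50$, whence $\Delta\le\sigma/11$.

By (6.1), at least $3k$ indices $l$ have parity opposite to that of $i$ and satisfy $z_l<3$. For each of them (6.2) gives
$$\sqrt n\,|r_l|\ge\frac{2\sigma-\Delta-1}{\sigma+\Delta+3}\ge\frac{19}{11}.$$
Hence $\|r\|^2\ge\frac38\big(\frac{19}{11}\big)^2>1$, a contradiction. $\square$
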